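# Quantum storage under Markovian noise: decode-and-re-encode is optimal up to logarithmically many qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-dimensional quantum memory that undergoes $n$ steps of Markovian noise. Between the steps, we may apply arbitrary noiseless operations and keep an arbitrarily large classical record. How well can $k$ qubits be stored? Decoding and re-encoding after every step achieves the product of the optimal one-step entanglement fidelities. We show that no strategy exceeds by more than $\xi$ the value of this product for $k-O(\log(k/\xi))$ qubits. The constant is independent of the noise, of the size of the memory, and of $n$. If the one-step errors sum to much less than $4^{-k}$, no qubits need to be given up, and the optimal errors add to leading order. For independent and identical noise on the physical systems, it follows that the exponent of the optimal storage time equals the reliability function of the noise, at every positive rate where that function is left-continuous.

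## 1 Introduction

A quantum memory that is weakly coupled to its surroundings evolves through a sequence of quantum channels $\Phi_1,\Phi_2,\ldots$. When all of them equal a fixed channel $\Phi$, the evolution is a discrete-time quantum Markov semigroup (dQMS). The basic question is how much information such a memory can hold, and for how long.

Singh, Rahaman and Datta [1] settled this for perfect storage over unlimited times. The zero-error capacities of $\Phi^n$ stabilize after $d^2$ steps, where $d$ is the dimension of the memory, and their limits can be read off from the peripheral space of $\Phi$. Non-zero errors were treated in [2, 3, 4], with convergence times that depend on the dimension and on spectral or entropic data of $\Phi$. For generic noise, the limiting capacities vanish. A real memory is therefore corrected actively, and one wants to know its fidelity at a large but *finite* time. Fawzi, Rahaman and Taheri formulated this active problem and left its finite-time behaviour open [2, Remark 2.2 and Section 4].

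We now describe the task. All systems in this paper are finite-dimensional, and $\log$ has base $2$. Let $\varphi$ be the maximally entangled state of two $k$-qubit registers. The *optimal fidelity* and *optimal error* for sending $k$ qubits through one use of $\Phi$ are
$$F_k(\Phi):=\max_{\mathcal E,\mathcal D}\ \langle\varphi|(\mathrm{id}\otimes\mathcal D\circ\Phi\circ\mathcal E)(\varphi)|\varphi\rangle,\qquad \varepsilon_k(\Phi):=1-F_k(\Phi),$$
where $\mathcal E$ and $\mathcal D$ range over encoding and decoding channels. An *active storage protocol* is a channel on $k$ qubits of the form
$$\mathcal R_n\circ(\Phi_n\otimes\mathcal C)\circ\mathcal R_{n-1}\circ\cdots\circ\mathcal R_1\circ(\Phi_1\otimes\mathcal C)\circ\mathcal R_0. \tag{1}$$
The $\mathcal R_t$ are arbitrary channels, and $\mathcal C$ is a noiseless classical register (a completely dephasing channel) of any size. We write $F_k^{\rm act}(\Phi_1,\ldots,\Phi_n)$ for the supremum of the entanglement fidelity of (1). The same expression describes a chain of one-way quantum repeaters.

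The simplest protocol decodes and re-encodes after each step. A general protocol has much more freedom. It can postpone decisions, use the entire syndrome history, or let the information drift through states that belong to no good code. Errors also need not accumulate: an idempotent channel does its damage only once.

Data processing bounds $F_k^{\rm act}$ only by the fidelity of the worst single step, in the spirit of cut-set bounds [5]. The known converses that grow with $n$ are of the following kinds.

- For independent non-unitary qubit noise, the storage time is at most exponential in the number of physical qubits [6]. For weak erasure noise, the required number of physical qubits is known up to a constant factor [7].
- If $\Phi$ has no correctable subspace, entanglement decays exponentially, at a rate that depends on $\Phi$ and on $d$ [8]. For a single physical qubit, this follows from the factorization law for concurrence [9].
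- For classical line networks, capacity with bounded processing is governed by the zero-error capacity, and higher rates need block lengths logarithmic in the number of hops [10].

To our knowledge, no earlier result determines the optimal storage time for general quantum noise, even at the level of its exponent.

### 1.1 Main results

We address the following questions.

- Can an elaborate protocol substantially outperform decode-and-re-encode?
- How long can $k$ qubits be stored with a prescribed fidelity?
- How does this time grow with the size of the memory at a fixed rate?

Our main theorem answers the first question in the negative.

**Theorem 1.1.** *There is a universal constant $C$ with the following property. Let $0<\xi\le1/2$, and let $k>j\ge1$ be integers with*
$$k-j\ \ge\ C\log(k/\xi). \tag{2}$$
*Then, for every $n$ and all channels $\Phi_1,\ldots,\Phi_n$,*
$$\prod_{t=1}^nF_k(\Phi_t)\ \le\ F_k^{\rm act}(\Phi_1,\ldots,\Phi_n)\ \le\ (1-\xi)\prod_{t=1}^nF_j(\Phi_t)+\xi .$$

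The lower bound is elementary, and the content is in the upper bound. It says that the error of any protocol is at least $(1-\xi)\big(1-\prod_tF_j(\Phi_t)\big)$, so it remains informative for errors far below $\xi$. Condition (2) involves neither $n$ nor any physical dimension.

Some loss of qubits is unavoidable (Example C.2). For small errors, however, none is needed. The next result covers in particular a single logical qubit.

**Theorem 1.2.** *Let $k\ge1$, let $\Phi_1,\ldots,\Phi_n$ be channels, and put $\Sigma=\sum_t\varepsilon_k(\Phi_t)$. Then*
$$\Sigma\,\big(1-301\,(4^k\Sigma)^{1/3}\big)\ \le\ 1-F_k^{\rm act}(\Phi_1,\ldots,\Phi_n)\ \le\ \Sigma .$$

For time-independent noise $\Phi$, define the *lifetime* $T_k^\delta(\Phi)$ as the supremum of all $n\ge0$ such that $k$ qubits can be actively stored for $n$ steps with $F_k^{\rm act}\ge1-\delta$.

**Theorem 1.3.** *Let $k,j,\xi$ be as in Theorem 1.1, and let $0<\delta<1-\xi$. For every channel $\Phi$,*
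$$\left\lfloor\frac{\ln(1-\delta)}{\ln F_k(\Phi)}\right\rfloor\ \le\ T_k^\delta(\Phi)\ \le\ \frac{\ln\big(1-\delta/(1-\xi)\big)}{\ln F_j(\Phi)},$$
*where a quotient is read as $+\infty$ if its denominator vanishes.*

Thus the lifetime is essentially the inverse of the optimal one-step error. In particular, unlimited storage forces a zero-error code on $j$ qubits.

Finally, consider a memory of $l$ systems, each exposed to the same noise $\mathcal N$. The *reliability function* of $\mathcal N$ at rate $r>0$ is
$$\beta(r):=\limsup_{l\to\infty}-\tfrac1l\log\varepsilon_{\lceil rl\rceil}(\mathcal N^{\otimes l})\in[0,\infty].$$
It is non-increasing, so it equals its left limit $\beta(r^-)$ for all but countably many $r$.

**Theorem 1.4.** *For every channel $\mathcal N$, every $r>0$ and every $0<\delta<1$,*
$$\beta(r)\ \le\ \limsup_{l\to\infty}\tfrac1l\log\big(1+T^\delta_{\lceil rl\rceil}(\mathcal N^{\otimes l})\big)\ \le\ \beta(r^-).$$
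*If $s>\beta(r^-)$, the optimal fidelity for actively storing $\lceil rl\rceil$ qubits during $\lceil2^{sl}\rceil$ steps decays exponentially in $l$.*

Hence bounds on quantum error exponents, such as those of [11, 12], translate directly into bounds on storage times.

### 1.2 Proof ideas

The proof has three ingredients.

The first is a way to split a decoder. We pull the final decoder back to an intermediate time, where it is imperfect because of the noise still to come. A Gram–Schmidt step repairs it and yields a decoder for the first part of the chain. The repair recovers the optimal error of the second part, almost exactly. The errors of the two parts therefore sum to little more than the error of the whole. If the total error is much smaller than $4^{-k}$, we can bisect indefinitely, which gives Theorem 1.2.

For larger errors, the repair works only if the defect of the decoder is not concentrated on special logical states. We call such decoders *flat*. The second ingredient is that restriction to a random logical subspace makes a decoder flat, at a cost of $O(\log(k/\xi))$ qubits. Flatness then survives enough bisections to reach the regime of Theorem 1.2. Random subspaces are standard in the decoupling approach to coding [13], and the Gaussian moment bound we use is due to Haagerup and Thorbjørnsen [14] and Buchholz [15].

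These two ingredients handle total errors up to an inverse polynomial in $k/\xi$. The third is a second-moment estimate, which multiplies the fidelities of polynomially many such segments. Complete proofs are in Appendix B.

### 1.3 Auxiliary results

- If a dQMS holds $k$ qubits with fidelity $f>\xi$ at time $mn$, and (2) holds, then at time $m$ it admits a $j$-qubit code with error at most $\frac1n\ln\frac1{f-\xi}$ (Corollary C.1). This is a finite-time, dimension-free counterpart of the link between unlimited storage and zero-error codes in [1, 2].
- The term $\log(1/\xi)$ in (2) is necessary up to a constant factor (Example C.2).

## 2 Discussion and Outlook

Active storage is an optimization over arbitrarily long adaptive strategies. We have reduced it, up to logarithmically many logical qubits, to the coding problem for a single step. This does not make the single-step problem easy, but every converse for it now becomes a converse for storage. Since our upper bounds allow perfect control, they also hold when the control is noisy. The matching protocol does need perfect control.

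Several questions remain. We do not know whether the term $\log k$ in (2) can be removed, and we have not optimized any constant. We have treated only quantum information, and analogues for classical and private messages would be of interest. Our model also omits two features that appear in earlier converses: classical communication with the reference system [8], and a memory whose size is chosen adaptively [7].

## Appendix A: Preliminaries

### A.1 Notation and elementary facts

We identify systems with their Hilbert spaces, and we omit tensor factors of the identity. Put $R_k=(\mathbb C^2)^{\otimes k}$. For an operator $X$ on $R_k\otimes Z$, let $\tau_k(X)=2^{-k}\mathrm{Tr}_{R_k}X$, which acts on $Z$. We use four elementary facts.

**(P1)** If $X\ge0$, then $X\le4^k\tau_k(X)$. Indeed, $\tau_k(X)$ is the average of $PXP^*$ over the $4^k$ Pauli operators $P$.

**(P2)** For operators $X,Y$ and $s>0$,
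$$(1-s)XX^*-s^{-1}YY^*\le(X+Y)(X+Y)^*\le(1+s)XX^*+(1+s^{-1})YY^*.$$

**(P3)** For $y\in[0,1]^n$, put $\mathsf U(y)=1-\prod_t(1-y_t)$. This function is non-decreasing in each entry, and $1-e^{-\sum_t y_t}\le\mathsf U(y)\le\sum_t y_t$. Since $s\mapsto\mathsf U(sy)$ is concave on $[0,1]$, we have $\mathsf U(sy)\ge s\,\mathsf U(y)$ there.

**(P4)** Let $\mu>0$. A non-negative sequence with sum $\Sigma$ can be cut into at most $2\Sigma/\mu+1$ consecutive blocks, each of which is a singleton or has sum at most $\mu$. To see this, take such a partition with the fewest blocks. Any two adjacent blocks then have combined sum greater than $\mu$.

### A.2 Entanglement generation

It is convenient to allow arbitrary input states. For a channel $\Phi$ from $A$ to $B$, define
$$G_k(\Phi):=\max_{\omega,\mathcal D}\ \langle\varphi|(\mathrm{id}\otimes\mathcal D\circ\Phi)(\omega)|\varphi\rangle,\qquad\eta_k(\Phi):=1-G_k(\Phi),$$
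where $\omega$ ranges over states of $R_k\otimes A$. The comparison with $\varepsilon_k$ below is a variant of standard arguments [16, 17].

**Lemma A.1.** *Let $V:A\to B\otimes E$ be a Stinespring isometry of $\Phi$.*

1. *$G_k(\Phi)$ is the maximum of $\|\tau_k(DVV^*D^*)\|$ over all spaces $Z$ and all contractions $D:B\to R_k\otimes Z$.*
2. *$\eta_k(\Phi)$ is non-decreasing in $k$, and it does not decrease when $\Phi$ is composed with channels on either side.*
3. *$\eta_k(\Phi\otimes\mathcal C)=\eta_k(\Phi)$.*
4. *$\eta_k\le\varepsilon_k\le\eta_k+2^k\eta_k^2$, and $(1-2^{j-k})\,\varepsilon_j\le\eta_k$ for $j<k$.*

*Proof.* (1) Every decoding channel has the form $\mathrm{Tr}_Z(D\cdot D^*)$. For any contraction $D$, this map can be completed to a channel by adding Kraus operators. A pure input $\psi$ gives the overlap $\|\langle\varphi|DV\psi\|^2$. Its maximum over $\psi$ is $\|\langle\varphi|DVV^*D^*|\varphi\rangle\|=\|\tau_k(DVV^*D^*)\|$.

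(2) For the first claim, discard one qubit from both the reference and the output. For the second, absorb the extra channels into $\omega$ and $\mathcal D$.

(3) Conditioning on the classical symbol writes the overlap as an average of overlaps achievable with $\Phi$ alone. The reverse inequality is clear.

(4) Clearly $\eta_k\le\varepsilon_k$. Take an optimal $D$, a top unit eigenvector $e$ of $\tau_k(DVV^*D^*)$, and put $Y=\langle e|DV$. Then $YY^*=1-N$, where $0\le N\le1$ and $\tau_k(N)=\eta_k$. Polar decomposition gives a contraction $U:R_k\to A$ with $YU=\sqrt{1-N}$. Using $U$ as a Kraus operator of the encoder, we get
$$F_k\ge\big(\tau_k\sqrt{1-N}\,\big)^2\ge1-\tau_k(N)-\tau_k(N^2)\ge1-\eta_k-2^k\eta_k^2 .$$
Here we used $\sqrt{1-x}\ge1-(x+x^2)/2$ on $[0,1]$. Finally, the $2^j$ smallest eigenvalues of $N$ are at most $\eta_k/(1-2^{j-k})$. Restricting the code to the span of their eigenvectors proves the last claim. ∎

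### A.3 Certificates

Consider a chain of composable channels $\Phi_t$ with Stinespring isometries $V_t:B_{t-1}\to B_t\otimes E_t$. Write $\Phi_{a,b}=\Phi_b\circ\cdots\circ\Phi_{a+1}$ and $V_{a,b}=V_b\cdots V_{a+1}$, with $V_{b,b}=1$.

**Definition A.2.** A *$k$-qubit certificate* on $[a,b]$ consists of

- a contraction $D:B_b\to R_k\otimes Z_b$, and
- *penalties* $W_a\ge W_{a+1}\ge\cdots\ge W_b\ge0$, where $W_t$ acts on $Z_t:=Z_b\otimes E_b\otimes\cdots\otimes E_{t+1}$.

For $a\le t\le b$, we put
$$D_t=DV_{t,b}:B_t\to R_k\otimes Z_t,\qquad K_t=1-D_tD_t^*,\qquad\ell_t=\tau_k(K_t)+W_t .$$
The *value* of the certificate is the smallest eigenvalue of $\ell_a$.

For $t\le c$ we have
$$K_t-K_c=D_c\,(1-V_{t,c}V_{t,c}^*)\,D_c^*\ \ge\ 0, \tag{3}$$
so $K_t$ and $\ell_t$ decrease with $t$. By Lemma A.1(1), every value is at least $\eta_k(\Phi_{a,b})$, and equality holds for some certificate with zero penalties. We call such a certificate *optimal*. Non-zero penalties will be needed only in Proposition B.6.

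## Appendix B: Main results

### B.1 Splitting a certificate

We first make a contraction exactly co-isometric on a subspace where it is nearly so.

**Lemma B.1.** *Let $D$ be a contraction and $K=1-DD^*$. Let $g$ be a projection, put $h=1-g$, and suppose that $gKg\le\rho^2$ with $0<\rho\le1/2$. Then there is a contraction $D'$ between the same spaces such that*
$$hKh\le1-D'D'^*\le(1+\rho)\,hKh,\qquad(D'-D)(D'-D)^*\le4\rho^2\,(gKg+hKh).$$

*Proof.* Put $Y=D^*$ and $S=(g-gKg)^{1/2}$. On the range of $g$, the operator $S$ is invertible and $S^{-2}\le2$. Define
$$U=YgS^{-1},\qquad J=U^*Yh=-S^{-1}gKh,\qquad Y'=U+(1-UU^*)Yh .$$
Then $U^*U=g$. Since $\|K^{1/2}gK^{1/2}\|=\|gKg\|\le\rho^2$, we have
$$J^*J\le2\,hKgKh\le2\rho^2\,hKh .$$
The two summands of $Y'$ have orthogonal ranges, so $1-Y'^*Y'=hKh+J^*J$. As $2\rho^2\le\rho$, the operator $D'=Y'^*$ satisfies the first claim.

Next, $Yg=US$ gives $Y'-Y=U(g-S-J)$. From $0\le1-\sqrt{1-x}\le x$ on $[0,1]$ we get $(g-S)^2\le\rho^2gKg$. The second claim follows from $(Y'-Y)^*(Y'-Y)\le2(g-S)^2+2J^*J$. ∎

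**Lemma B.2.** *Take a certificate on $[a,b]$ with value $\lambda$, and let $a<c<b$ and $\theta>0$. Let $g$ be the spectral projection of $\ell_c$ for $[0,\theta]$, and put $h=1-g$ and $\tilde K=gK_cg+hK_ch$. Suppose that $gK_cg\le\rho^2$ with $0<\rho\le1/2$.*

*Let $\lambda_+$ be the value of the restriction to $[c,b]$. Then there is a certificate on $[a,c]$ whose value $\lambda_-$ satisfies*
$$\lambda_-+\lambda_+\le(1+8\rho+\lambda/\theta)\,\lambda . \tag{4}$$
*Its operators, marked by primes, satisfy for $a\le t\le c$*
$$K_c'\le(1+\rho)\tilde K,\qquad K_t'-K_c'\le(1+\rho)(K_t-K_c)+6\rho\tilde K,\qquad\ell_t'\ge(1-5\rho)\ell_t-\theta . \tag{5}$$

*Proof.* Apply Lemma B.1 to $D_c$ and $g$ to obtain $D'$. Together with the penalties $W_t'=W_t-W_c+hW_ch$, this is a certificate on $[a,c]$. The first inequality in (5) is immediate.

Let $P=1-V_{t,c}V_{t,c}^*$. Apply (P2) with $X=D_cP$, $Y=(D'-D_c)P$ and $s=\rho$. By (3) and Lemma B.1,
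$$(1-\rho)(K_t-K_c)-4\rho\tilde K\ \le\ K_t'-K_c'\ \le\ (1+\rho)(K_t-K_c)+6\rho\tilde K .$$
This contains the second inequality in (5).

Since $g$ commutes with $\ell_c$, we have $\ell_t-g\ell_c=(\ell_t-\ell_c)+h\ell_ch$. The penalties therefore cancel in the difference
$$\ell_t'-(\ell_t-g\ell_c)=\tau_k\big(K_c'-hK_ch\big)+\tau_k\big((K_t'-K_c')-(K_t-K_c)\big).$$
Moreover, $\tau_k(\tilde K)\le g\ell_cg+h\ell_ch=\ell_c\le\ell_t$ and $\tau_k(K_t-K_c)\le\ell_t$. Hence
$$-5\rho\,\ell_t\ \le\ \ell_t'-(\ell_t-g\ell_c)\ \le\ 8\rho\,\ell_t . \tag{6}$$
As $g\ell_c\le\theta$, the third inequality in (5) follows.

Finally, let $e$ be a unit vector with $\ell_ae=\lambda e$. From $\theta h\le\ell_c\le\ell_a$ we get $\langle e|h|e\rangle\le\lambda/\theta$ and $\lambda_+\le\lambda$. Since $g\ell_c\ge\lambda_+g$, inequality (6) gives
$$\lambda_-\le\langle e|\ell_a'|e\rangle\le(1+8\rho)\lambda-\lambda_+(1-\lambda/\theta),$$
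which implies (4). ∎

### B.2 Small errors add

**Proposition B.3.** *Let $0\le y_t\le\eta_k(\Phi_t)$ and $\Sigma=\sum_ty_t$. Then*
$$\eta_k(\Phi_{0,n})\ge\Sigma\,\big(1-300\,(4^k\Sigma)^{1/3}\big).$$

*Proof.* Put $x_{a,b}=4^k\eta_k(\Phi_{a,b})$ and $x_{a,a}=0$. We first show that if $x=x_{a,b}\le1/8$ and $a\le c\le b$, then
$$x_{a,c}+x_{c,b}\le x\,(1+9x^{1/3}). \tag{7}$$
This is trivial if $c\in\{a,b\}$, and it follows from Lemma A.1(2) if $x=0$. Otherwise, apply Lemma B.2 to an optimal certificate, with $\rho=x^{1/3}$ and $\theta=4^{-k}\rho^2$. Its hypothesis holds by (P1). Since $\lambda/\theta=\rho$, inequality (4) becomes (7).

We have $x_{c,b}\le x$, so (7) can be applied again to $[c,b]$. Hence, if $[a,b]$ is cut into three parts, their $x$-values sum to at most
$$x(1+9x^{1/3})^2\le x+60x^{4/3}.$$

Now put $S=4^k\Sigma$. We prove $x_{0,n}\ge S-300S^{4/3}$ by induction on $n$. The cases $n\le1$, $S>1/8$ and $x_{0,n}\ge S$ are trivial. Otherwise, choose a link such that the sums of the $y_t$ before it and after it are both at most $\Sigma/2$. Cut the chain on both sides of this link, and apply the induction hypothesis to the outer parts. This gives
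$$x_{0,n}\ \ge\ S-2\cdot300\,(S/2)^{4/3}-60S^{4/3}\ \ge\ S-300S^{4/3}.\qquad∎$$

### B.3 Flat certificates

The factor $4^k$ above came from (P1). We now show that a better bound of the same type survives repeated bisection.

**Proposition B.4.** *Let $m\ge1$ be an integer, and let $n\le2^m$, $0<\sigma\le1/(20m)$, $L\ge1$ and $\vartheta=\sigma^5/(4L)$. Suppose that a $k$-qubit certificate on $[0,n]$ has value $\lambda\le\sigma^3\vartheta/4$ and satisfies $K_t\le L(\vartheta+\ell_t)$ for all $t$. Then*
$$\sum_t\eta_k(\Phi_t)\le(1+\sigma)^m\lambda .$$

*Proof.* Call a certificate on $[a,b]$ *$\alpha$-flat* if
$$K_b\le\alpha(\vartheta+\ell_b)\qquad\text{and}\qquad K_t-K_b\le\sigma\alpha(\vartheta+\ell_t)\quad\text{for }a\le t\le b .$$
The given certificate is $\alpha_0$-flat with $\alpha_0=L/\sigma$.

Consider an $\alpha$-flat certificate with $\alpha\le2\alpha_0$ and value at most $2\lambda$. We split it at an interior point $c$, using $\rho=\sigma^2$ and $\theta=\rho\vartheta$. Flatness gives $K_c\le(1+\sigma)\alpha(\vartheta+\ell_c)$. Since $g$ commutes with $\ell_c$,
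$$\tilde K\le(1+\sigma)\alpha(\vartheta+\ell_c),\qquad gK_cg\le(1+\sigma)(1+\rho)\alpha\vartheta\le4\alpha_0\vartheta=\rho^2 .$$
So Lemma B.2 applies. By (4), the split multiplies the total value by at most
$$1+8\sigma^2+\frac{2\lambda}{\sigma^2\vartheta}\le1+\sigma .$$

The right part is still $\alpha$-flat. For the left part, (5) gives $\vartheta+\ell_t'\ge(1-5\rho)(\vartheta+\ell_t)$. Using also $K_t-K_c\le K_t-K_b$ and $\ell_c\le\ell_t$, we obtain from (5)
$$K_c'\le\frac{(1+\rho)(1+\sigma)}{1-5\rho}\,\alpha\,(\vartheta+\ell_c'),\qquad K_t'-K_c'\le\frac{1+\rho+6\sigma(1+\sigma)}{1-5\rho}\,\sigma\alpha\,(\vartheta+\ell_t').$$
Both fractions are at most $1+7\sigma$, because $\sigma\le1/20$. Thus the left part is $(1+7\sigma)\alpha$-flat.

Now proceed in rounds, bisecting every interval of length at least two. After $q\le m$ rounds, all certificates are $(1+7\sigma)^q\alpha_0$-flat, and their values sum to at most $(1+\sigma)^q\lambda$. Since $(1+7\sigma)^m<2$, the assumptions of the splitting step hold throughout. After $m$ rounds, each link $\Phi_t$ has its own certificate, whose value is at least $\eta_k(\Phi_t)$. ∎

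### B.4 Random logical subspaces

**Lemma B.5.** *Let $j\ge1$ and $\gamma=2^{j-k}\le2^{-8}$. There is a random operator $\Pi:R_k\to R_j$ with $\Pi\Pi^*=1$ such that the following hold for every $Z$ and every $0\le X\le1$ on $R_k\otimes Z$.*

1. *$\mathbb E\,\tau_j(\Pi X\Pi^*)=\tau_k(X)$.*
2. *$\mathbb E\,\tau_j\big((\Pi X\Pi^*-\tau_k(X))^2\big)\le\gamma$.*
3. *For every integer $p\ge1$, there is a random $\Delta\ge0$ on $R_j\otimes Z$ with*
$$\Pi X\Pi^*\le4p\,(\gamma+\tau_k(X))+\Delta,\qquad\mathbb E\,\tau_j(\Delta)\le2^{4-p}.$$

*Proof.* Let $\Gamma:R_k\to R_j$ have independent centred complex Gaussian entries of variance $2^{-k}$. For a unit vector $v$, the number $\|\Gamma^*v\|^2$ is an average of $2^k$ independent exponential variables of mean one. By the Chernoff bound, it differs from $1$ by more than $1/4$ with probability at most $2e^{-2^k/40}$.

The unit sphere of $R_j$ has a $1/4$-net of size at most $81^{2^j}$. The norm of a Hermitian operator is at most twice the largest modulus of its quadratic form on this net. As $2^k\ge256\cdot2^j$, a union bound shows that the event $\Omega=\{\Gamma\Gamma^*\ge1/2\}$ has probability at least $1/2$.

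Condition on $\Omega$ and put $\Pi=(\Gamma\Gamma^*)^{-1/2}\Gamma$. Then $P=\Pi^*\Pi$ is a projection of rank $2^j$ whose law is unitarily invariant.

(1) This follows from $\mathbb EP=\gamma$.

(2) The map $Y\mapsto\mathbb E\,PYP$ on operators on $R_k$ commutes with unitary conjugations. It therefore multiplies traceless operators by a scalar $z$. Its trace as a linear map is $4^j=\gamma+z(4^k-1)$, so $z\le\gamma^2$. The operator $H=X-\tau_k(X)$ has zero partial trace and norm at most one. Hence
$$\mathbb E\,\tau_j\big((\Pi H\Pi^*)^2\big)=\gamma^{-1}\,\mathbb E\,\tau_k(PHPH)=z\gamma^{-1}\tau_k(H^2)\le\gamma .$$

(3) Write $\mathbb E_0$ for the expectation before conditioning. Put $Q=\gamma+\tau_k(X)$ and $S=X^{1/2}(\Gamma^*\otimes Q^{-1/2})$. Expand $S=\sum_i\zeta_iS_i$ in independent standard complex Gaussians $\zeta_i$. Then
$$\sum_iS_i^*S_i=\mathbb E_0S^*S=Q^{-1}\tau_k(X)\le1,\qquad\sum_iS_iS_i^*=\mathbb E_0SS^*=\gamma X^{1/2}Q^{-1}X^{1/2}\le1 .$$
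By Wick's formula, $\mathbb E_0(S^*S)^p$ is the sum, over all permutations $\pi$ of $\{1,\ldots,p\}$, of
$$\sum_{i_1,\ldots,i_p}S_{i_1}^*S_{i_{\pi(1)}}\cdots S_{i_p}^*S_{i_{\pi(p)}} .$$

Each of these $p!$ terms has norm at most one [14, 15]. To see this, note that every index occurs twice, and give each index its own auxiliary register. Replace its right occurrence by the column $\sum_iY_i\otimes|i\rangle$ and its left occurrence by the row $\sum_iY_i\otimes\langle i|$, where $Y_i$ is $S_i$ or $S_i^*$ as appropriate. By the two bounds above, this writes the term as a product of $2p$ contractions. Hence $\mathbb E_0(S^*S)^p\le p!\le p^{p-1}$.

Since $x\le2p+x^p/(2p)^{p-1}$ for $x\ge0$, we obtain
$$\Gamma X\Gamma^*=Q^{1/2}S^*SQ^{1/2}\le2pQ+\Delta_0,\qquad\Delta_0:=\frac{Q^{1/2}(S^*S)^pQ^{1/2}}{(2p)^{p-1}},$$
with $\mathbb E_0\Delta_0\le2^{1-p}Q\le2^{2-p}$.

On $\Omega$, conjugate by $J=(\Gamma\Gamma^*)^{-1/2}$. This operator acts only on $R_j$ and satisfies $J^2\le2$. Thus $\Pi X\Pi^*\le4pQ+\Delta$ with $\Delta=J\Delta_0J$, and $\tau_j(\Delta)\le2\tau_j(\Delta_0)$. Conditioning on $\Omega$ costs at most another factor of two. ∎

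We can now treat chains whose total error is inverse polynomial in $k/\xi$.

**Proposition B.6.** *There is a universal constant $C_1$ with the following property. Let $0<\xi\le1/20$, $k>j\ge1$ and $\nu=(\xi/k)^{C_1}$. If $2^{j-k}\le\nu$ and $\Sigma:=\sum_t\eta_j(\Phi_t)\le\nu$, then*
$$\eta_k(\Phi_{0,n})\ge(1-4\xi)\,\Sigma .$$

*Proof.* Define
$$\mu=4^{-k}\Big(\frac\xi{300}\Big)^3,\quad m=\Big\lceil\log\frac4\mu\Big\rceil,\quad p=\Big\lceil\log\frac{2^{m+4}4^k}{\xi\mu}\Big\rceil,\quad\sigma=\frac\xi m,\quad L=\frac{4p}\sigma,\quad\vartheta=\frac{\sigma^5}{4L}.$$
Both $m$ and $p$ are $O(k/\xi)$, and $k/\xi\ge20$. We can therefore fix $C_1$ so that $\nu\le\sigma^3\vartheta/12$ always holds. In particular, $\gamma=2^{j-k}\le\min\{\vartheta,2^{-8}\}$. Put $\delta=\eta_k(\Phi_{0,n})$. We may assume that $\delta\le\Sigma$.

*Step 1: reducing the number of links.* Consider a block of consecutive links whose errors $\eta_j(\Phi_t)$ have sum $\Sigma'$. If $\Sigma'\le\mu$, Proposition B.3 shows that its composite channel has $\eta_j\ge(1-\xi)\Sigma'$. The same holds trivially for a single link. Since $\eta_k\ge\eta_j$, this settles the case $\Sigma\le\mu$.

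Assume now that $\Sigma>\mu$. By (P4), we can group the links into $N\le2/\mu+1\le2^m-1$ such blocks. Their composite channels $\Psi_1,\ldots,\Psi_N$ satisfy
$$\sum_s\eta_j(\Psi_s)\ge(1-\xi)\Sigma . \tag{8}$$

*Step 2: a flat certificate.* Take an optimal $k$-qubit certificate for the chain $(\Psi_s)$, with operators $D$ and $K_s$. Let $e$ be a unit vector with $\langle e|\tau_k(K_0)|e\rangle=\delta$. Apply Lemma B.5(3) to each $K_s$, with the same $\Pi$, to obtain operators $\Delta_s$. Define a random $j$-qubit certificate by
$$\hat D=\Pi D,\qquad\hat W_s=\sigma\,\tau_k(K_s)+4^j\sum_{q=s}^N\tau_j(\Delta_q).$$
These penalties act on the correct spaces and decrease with $s$. By Lemma B.5(3) and (P1), every realization satisfies
$$\hat K_s=\Pi K_s\Pi^*\le4p\gamma+4p\,\tau_k(K_s)+4^j\tau_j(\Delta_s)\le L(\vartheta+\hat\ell_s).$$
By parts (1) and (3) of the same lemma,
$$\mathbb E\,\langle e|\hat\ell_0|e\rangle\le(1+\sigma)\delta+4^j2^m2^{4-p}\le(1+\xi)\delta+\xi\mu\le\delta+2\xi\Sigma .$$
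So some realization has value at most $\delta+2\xi\Sigma\le3\nu\le\sigma^3\vartheta/4$.

*Step 3: bisection.* Proposition B.4 and (8) give $(1-\xi)\Sigma\le e^\xi(\delta+2\xi\Sigma)$. Hence $\delta\ge(1-4\xi)\Sigma$. ∎

### B.5 Chains with arbitrary errors

The next estimate allows large errors, but it deteriorates with the number of links.

**Proposition B.7.** *If $j\ge1$ and $\gamma=2^{j-k}\le2^{-8}$, then*
$$G_k(\Psi_N\circ\cdots\circ\Psi_1)\le\prod_{s=1}^NG_j(\Psi_s)+4N\gamma^{1/4}.$$

*Proof.* We first consider a chain $\Psi\circ\Phi$ of two links. Let $V$ be the Stinespring isometry of $\Phi$. Take an optimal certificate for the chain, and let $D$ denote its contraction $D_1$ at the intermediate time. Then $X=DD^*$ satisfies $\tau_k(X)\le G_k(\Psi)$, and there is a unit vector $e$ with
$$\langle e|\tau_k(DVV^*D^*)|e\rangle=G_k(\Psi\circ\Phi).$$

With $\Pi$ from Lemma B.5, put
$$H=\Pi X\Pi^*-\tau_k(X),\qquad\Delta=H^2/\sqrt\gamma,\qquad q=G_k(\Psi)+\sqrt\gamma .$$
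Since $H\le\sqrt\gamma+\Delta$, we have $\Pi X\Pi^*\le q+\Delta$. So $D'=(q+\Delta)^{-1/2}\Pi D$ is a contraction. We can write
$$\Pi D=\sqrt q\,D'+D'',\qquad D''=\big(\sqrt{q+\Delta}-\sqrt q\big)D',\qquad D''D''^*\le\Delta .$$

Consider the seminorm $|Y|=\big(\mathbb E\,\langle e|\tau_j(YVV^*Y^*)|e\rangle\big)^{1/2}$ on random operators. Lemmas B.5 and A.1 give
$$|\Pi D|^2=G_k(\Psi\circ\Phi),\qquad|D'|^2\le G_j(\Phi),\qquad|D''|^2\le\sqrt\gamma .$$
By the triangle inequality,
$$\sqrt{G_k(\Psi\circ\Phi)}\le\sqrt{G_k(\Psi)\,G_j(\Phi)}+2\gamma^{1/4}.$$

The factor $G_k(\Psi)$ still refers to $k$ qubits, so we can remove $\Psi_1,\Psi_2,\ldots$ in turn. At the last step we use $G_k(\Psi_N)\le G_j(\Psi_N)$. This gives
$$\sqrt{G_k(\Psi_N\circ\cdots\circ\Psi_1)}\le\Big(\prod_sG_j(\Psi_s)\Big)^{1/2}+2N\gamma^{1/4}.$$
The claim follows because $x\mapsto x^2$ is increasing and $2$-Lipschitz on $[0,1]$. ∎

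**Theorem B.8.** *There is a universal constant $C_2$ with the following property. If $0<\xi\le1/20$, $k>j\ge1$ and $k-j\ge C_2\log(k/\xi)$, then every chain satisfies*
$$\eta_k(\Phi_{0,n})\ge(1-6\xi)\,\mathsf U\big(\eta_j(\Phi_1),\ldots,\eta_j(\Phi_n)\big).$$

*Proof.* Put $y_t=\eta_j(\Phi_t)$, $\Sigma=\sum_ty_t$ and $u=\mathsf U(y)$. Let $\nu=(\xi/k)^{C_1}$, $i=j+\lceil\log(1/\nu)\rceil$ and $\gamma=2^{i-k}$. Then $\gamma\le2(\xi/k)^{C_2-C_1}$. We can therefore fix $C_2$ so that
$$\gamma\le2^{-8}\qquad\text{and}\qquad\frac{12}{\xi\nu}\,\gamma^{1/4}\le\frac{\xi\nu}2 .$$

**Case I:** $\Sigma\le\nu$. The claim follows from Proposition B.6, since $u\le\Sigma$.

**Case II:** $\nu<\Sigma\le1+\ln(1/\xi)$. Here $u\ge1-e^{-\nu}\ge\nu/2$. By (P4), we can cut the chain into $N\le3/(\xi\nu)$ blocks, each a singleton or of sum at most $\nu$. Let $\Psi_s$ be the composite channel of the $s$-th block, and let $u_s$ be the value of $\mathsf U$ on its entries. Then $\mathsf U(u_1,\ldots,u_N)=u$.

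We have $\eta_i(\Psi_s)\ge(1-4\xi)u_s$ for every $s$. For singletons, this follows from $\eta_i\ge\eta_j$. For the other blocks, it follows from Proposition B.6 with $i$ in place of $k$, which applies because $2^{j-i}\le\nu\le(\xi/i)^{C_1}$. Proposition B.7 and (P3) now give
$$\eta_k(\Phi_{0,n})\ge\mathsf U\big(\eta_i(\Psi_1),\ldots,\eta_i(\Psi_N)\big)-4N\gamma^{1/4}\ge(1-4\xi)u-\xi\nu/2\ge(1-5\xi)u .$$

**Case III:** $\Sigma>1+\ln(1/\xi)$. Take the shortest initial segment whose sum is at least $\ln(1/\xi)$. It falls under Case II, and its value of $\mathsf U$ is at least $1-\xi$. By Lemma A.1(2),
$$\eta_k(\Phi_{0,n})\ge(1-5\xi)(1-\xi)\ge(1-6\xi)u .\qquad∎$$

### B.6 Active storage and lifetimes

*Proof of Theorem 1.1.* For the lower bound, let $\Lambda_t=\mathcal D_t\circ\Phi_t\circ\mathcal E_t$ attain $F_k(\Phi_t)$. Conjugate each $\Lambda_t$ by an independent, uniformly random Pauli operator. On average, this gives a Pauli channel that applies the identity with probability $F_k(\Phi_t)$. The composition of these averages has entanglement fidelity at least $\prod_tF_k(\Phi_t)$. Some fixed choice of Pauli operators does at least as well, and it defines a protocol of the form (1).

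For the upper bound, fix a protocol and put $\Psi_t=\mathcal R_t\circ(\Phi_t\otimes\mathcal C)$. Its error is at least $\eta_k(\Psi_n\circ\cdots\circ\Psi_1)$. Let $\xi'=\xi/10$ and $j'=j+\lceil\log(1/\xi')\rceil$. By Lemma A.1,
$$\eta_{j'}(\Psi_t)\ge\eta_{j'}(\Phi_t)\ge(1-\xi')\,\varepsilon_j(\Phi_t).$$
For a sufficiently large universal $C$, condition (2) implies $k-j'\ge C_2\log(k/\xi')$. By Theorem B.8 and (P3), the error of the protocol is at least
$$(1-6\xi')(1-\xi')\Big(1-\prod_tF_j(\Phi_t)\Big)\ge(1-\xi)\Big(1-\prod_tF_j(\Phi_t)\Big).\qquad∎$$

*Proof of Theorem 1.2.* The protocol just constructed exists for every $k$, and its error is at most $\Sigma$ by (P3).

For the other bound, we may assume that $4^k\Sigma\le1$. Given a protocol, define $\Psi_t$ as above and put $y_t=\eta_k(\Phi_t)\le\eta_k(\Psi_t)$. Lemma A.1(4) gives $\Sigma-2^k\Sigma^2\le\sum_ty_t\le\Sigma$. By Proposition B.3, the error of the protocol is at least
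$$\Sigma-2^k\Sigma^2-300\,\Sigma\,(4^k\Sigma)^{1/3}\ge\Sigma\,\big(1-301\,(4^k\Sigma)^{1/3}\big).\qquad∎$$

*Proof of Theorem 1.3.* By Theorem 1.1, a storage time $n$ is achievable if $F_k(\Phi)^n\ge1-\delta$. Conversely, every achievable $n$ satisfies $F_j(\Phi)^n\ge1-\delta/(1-\xi)$. Taking logarithms gives the claim. ∎

*Proof of Theorem 1.4.* Put $k=\lceil rl\rceil$ and $\Phi=\mathcal N^{\otimes l}$. The lower bound of Theorem 1.3 gives $1+T_k^\delta(\Phi)\ge\delta/(2\varepsilon_k(\Phi))$ when $\varepsilon_k(\Phi)\le1/2$, and this inequality is trivial otherwise. This proves the lower bound.

Now fix $0<r'<r$, and put $j=\lceil r'l\rceil$ and $\xi=2^{-(r-r')l/(2C)}$. Condition (2) holds for large $l$. Theorem 1.3 then gives $T_k^\delta(\Phi)=O_\delta(1/\varepsilon_j(\Phi))$, so the exponent is at most $\beta(r')$. Letting $r'\uparrow r$ proves the upper bound.

If $s>\beta(r^-)$, choose $r'<r$ with $\beta(r')<s$, and let $n=\lceil2^{sl}\rceil$. Then $n\,\varepsilon_j(\Phi)$ grows exponentially in $l$. By Theorem 1.1, the fidelity is at most $e^{-n\varepsilon_j(\Phi)}+\xi$, which decays exponentially. ∎

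## Appendix C: Auxiliary results

### C.1 Passive memories

**Corollary C.1.** *Let $k,j,\xi$ be as in Theorem 1.1, and let $\{\Phi^t\}_{t\in\mathbb N}$ be a dQMS. If $F_k(\Phi^{mn})\ge f>\xi$ for some integers $m,n\ge1$, then*
$$\varepsilon_j(\Phi^m)\le\frac1n\ln\frac1{f-\xi}.$$

*Proof.* Doing nothing between the steps is a protocol for $n$ uses of $\Phi^m$. Theorem 1.1 therefore gives $f-\xi\le F_j(\Phi^m)^n\le e^{-n\varepsilon_j(\Phi^m)}$. ∎

### C.2 Some qubits must be given up

**Example C.2.** Let $1\le j\le k$, and let $\Phi$ be the identity channel in dimension $d=2^j-1$. Then $F_j(\Phi)<1$, so $F_j(\Phi)^n\to0$. On the other hand, storing a $d$-dimensional subspace of $R_k$ gives fidelity at least $(d/2^k)^2$ at all times.

The upper bound of Theorem 1.1 can therefore hold for all $n$ only if $\xi\ge(2^j-1)^2/4^k$. This forces
$$k-j\ \ge\ \tfrac12\log(1/\xi)-1 .$$
Taking $j=k$ in the same example shows that some smallness assumption on $\Sigma$ is needed for errors to add as in Theorem 1.2.
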